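# Prescribed-Performance Stochastic Estimators on SO(3): A Correction, with a Short Proof for Square-Integrable Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper re-examines the two stochastic attitude estimators with prescribed performance introduced by Hashim in 2020. Their stability theorems assert that, under gyroscope noise of any bounded intensity, all error signals are bounded and the attitude error vanishes. This assertion is false as stated, so it cannot be proved at full strength. We assume exact vector measurements, as in the original analysis, and add a design condition that keeps the estimators off their singular set. One short argument then shows, for both estimators, that the asserted conclusion has probability one if the noise intensity is square integrable in time, and probability zero otherwise. In the latter case the covariance estimate diverges, provided that the angular velocity is bounded and the steady-state bound excludes the singular set. If the three axes also accumulate noise at comparable rates, every other part of the assertion holds almost surely.

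**Index Terms.** Attitude estimation, SO(3), prescribed performance, Itô correction, adaptive gain, almost sure convergence.

## I. Introduction

An autonomous vehicle typically infers its attitude from a few measured directions and a biased, noisy gyroscope. Complementary filters combine these data directly on $\mathbb{SO}(3)$, and without noise they converge from almost every initial condition [2]. For Brownian gyroscope noise, Hashim, Brown and McIsaac [3] designed filters whose stated guarantee is ultimate boundedness in mean square.

The prescribed performance method of Bechlioulis and Rovithakis [4] also controls the transient, by confining the error to a shrinking set. It was applied to deterministic attitude filters in [5]. Hashim [1] combined it with adaptation to an unknown noise covariance, in the manner of [6], and obtained a semi-direct and a direct estimator. Theorems 1 and 2 of [1] claim that, for these estimators, the error signals are bounded and the attitude error converges. We know of no later proof or correction.

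The proofs in [1] omit an Itô term that stays positive at zero attitude error. The same term had been computed for a simpler filter in [3, Sec. IV-A]. Restoring it changes the result. With exact vector measurements and the design condition of Assumption 1 below, this paper makes three contributions.

**1)** The conclusion of [1] is shown to hold if and only if the noise intensity is square integrable (Theorem 1). In particular, it fails for every constant nonzero intensity.

**2)** The proof of this equivalence is short. The semi-direct estimator is a special case of the direct one, so one argument replaces two. The Cauchy–Schwarz inequality replaces the Rodrigues-vector appendix of [1], and martingale convergence replaces the stochastic LaSalle theorem.

**3)** A separate, longer argument treats noise that is not square integrable, assuming bounded angular velocity and a small steady-state bound (Theorem 2). The covariance estimate diverges. When the accumulated noise is comparable on the three axes, all the remaining claims of [1] hold almost surely.

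The mechanism in 3) is high-gain adaptation [7], and unbounded growth of adaptive gains under persistent disturbances is a classical phenomenon [8]. Convergence under fading additive noise, without adaptation, is studied in [9].

Section II collects notation and two probabilistic lemmas. Section III derives the error dynamics, and Section IV proves the theorems. Section V checks the hypotheses on the example of [1], and Section VI concludes.

## II. Notations and Preliminaries

The Euclidean norm is $|\cdot|$, the standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $[v]_\times w=v\times w$. For $3\times3$ matrices, $[A,B]=AB-BA$, and $\Upsilon(A)$ is defined by $[\Upsilon(A)]_\times=\frac12(A-A^\top)$. Then

$$\operatorname{Tr}\{A[v]_\times\}=-2\Upsilon(A)^\top v,\qquad [v]_\times^2=vv^\top-|v|^2\mathbf I_3. \tag{1}$$

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the sample path but never on time, and the same applies to $O(\cdot)$. We write $f\asymp g$ for $cg\le f\le Cg$. In a formula for $dX$, the letter $N$ denotes the local martingale part of $X$, and $\langle N\rangle$ is its quadratic variation. An inequality between differentials compares drifts.

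The first lemma is standard, and part (a) is the semimartingale convergence theorem [11].

**Lemma 1.** Let $dX=f\,dt+dN$ be an Itô process on a stochastic interval $[0,\zeta)$. Almost surely:

(a) If $X\ge0$ and $\int_0^\zeta f^+dt<\infty$, then $X$ has a finite limit at $\zeta$ and $\int_0^\zeta|f|\,dt<\infty$.

(b) $N=O(1+\langle N\rangle^{3/5})$.

**Proof.** See Appendix A.

The second lemma is needed only for Theorem 2.

**Lemma 2.** Let $X$ be an Itô process on $[0,\infty)$ and let $p>0$. Let $\tau\ge1$ be deterministic, Lipschitz, nondecreasing and unbounded. The following implication holds almost surely. If $d\langle N\rangle\le C\tau^{-1/2}d(\tau^p)$ at all large times, and

$$dX\le-c\,d(\tau^p)+dN$$

at all large times for which $X>x$, then $\limsup_{t\to\infty}X\le x$. The level $x$ may depend on the path.

**Proof.** See Appendix B.

## III. Problem Formulation with Prescribed Performance

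### A. Measurements and Stochastic Error Kinematics

The attitude $R$, the gyroscope reading $\Omega_m$ and the estimate $\hat R$ satisfy

$$\dot R=R[\Omega]_\times,\qquad \Omega_m=\Omega+b+\mathcal Q\frac{d\beta}{dt},\qquad \dot{\hat R}=\hat R[\Omega_m-\hat b-W]_\times. \tag{2}$$

Here $b$ is a constant bias, $\hat b$ is its estimate, $W$ is a correction term, and $\beta$ is a standard Brownian motion in $\mathbb R^3$. The functions $\Omega$ and $\mathcal Q=\operatorname{diag}(\mathcal Q_1,\mathcal Q_2,\mathcal Q_3)$ are deterministic and measurable, with $\Omega$ locally bounded and $\mathcal Q$ bounded. As in [1], the noise is read in the Stratonovich sense. Under the Itô reading, $\hat R$ would leave the group [12]. Put

$$\nu=\operatorname{Tr}\{\mathcal Q^2\},\qquad \sigma_i=\sup_t\mathcal Q_i^2,$$

and let $\hat\sigma$ be the estimate of $\sigma$. Define

$$\tilde R=R^\top\hat R,\qquad \tilde b=b-\hat b,\qquad \tilde\sigma=\sigma-\hat\sigma,\qquad u=\tilde b-W.$$

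The vector measurements are taken to be exact, as in the stability analysis of [1]. They enter through $M=R^\top M^{\mathcal I}R$, where $M^{\mathcal I}$ is constant, symmetric and positive definite, with trace $3$. Let $\bar M=3\mathbf I_3-M$, and let $\lambda>0$ be its least eigenvalue, which is constant. Set

$$r=\|M\tilde R\|_I=\tfrac14\operatorname{Tr}\{M(\mathbf I_3-\tilde R)\},\qquad y=\Upsilon(M\tilde R). \tag{3}$$

The singular set $\mathcal S=\{\operatorname{Tr}\tilde R=-1\}$ consists of all half-turns. Outside it there is a unique unit quaternion $(q_0,q)$ with $q_0>0$ such that

$$\tilde R=\mathbf I_3+2q_0[q]_\times+2[q]_\times^2.$$

In particular $1+\operatorname{Tr}\tilde R=4q_0^2$. Since $\Upsilon(M)=0$, we also have $y=O(|q|)$.

**Lemma 3.** One has

$$r=\tfrac12q^\top\bar Mq\ge\tfrac\lambda2|q|^2,\qquad q^\top y=2q_0r,\qquad |y|^2\ge2\lambda q_0^2r. \tag{4}$$

**Proof.** Odd powers of $[q]_\times$ are skew, so their products with $M$ have zero trace. Hence (1) gives

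$$r=-\tfrac12\operatorname{Tr}\{M[q]_\times^2\}=\tfrac12q^\top\bar Mq,\qquad q^\top y=-\tfrac12\operatorname{Tr}\{M\tilde R[q]_\times\}=2q_0r.$$

By Cauchy–Schwarz, $|q|^2|y|^2\ge4q_0^2r^2\ge2\lambda q_0^2r|q|^2$. The case $q=0$ is trivial. ∎

From (2),

$$d\tilde R=[\tilde R,[\Omega]_\times]dt+\tilde R[u\,dt+\mathcal Q\circ d\beta]_\times,\qquad \dot M=[M,[\Omega]_\times].$$

The Itô equations for $G=M\tilde R$ and for the quaternion are therefore

$$dG=[G,[\Omega]_\times]dt+G[u\,dt+\mathcal Qd\beta]_\times+\tfrac12\sum_i\mathcal Q_i^2G[e_i]_\times^2dt, \tag{5}$$

$$dq_0=-\tfrac\nu8q_0\,dt-\tfrac12q^\top(u\,dt+\mathcal Qd\beta), \tag{6}$$

$$dq=(q\times\Omega-\tfrac\nu8q)dt+\tfrac12(q_0\mathbf I_3+[q]_\times)(u\,dt+\mathcal Qd\beta). \tag{7}$$

Taking the trace of (5) gives

$$dr=(\tfrac12y^\top u+\kappa)dt+\tfrac12y^\top\mathcal Qd\beta, \tag{8}$$

where

$$\kappa=\tfrac14\sum_i\mathcal Q_i^2m_i,\qquad m_i=-\tfrac12\operatorname{Tr}\{G[e_i]_\times^2\}=\tfrac12\bar M_{ii}+O(|q|). \tag{9}$$

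Since $|m_i|\le\frac12\operatorname{Tr}M=\frac32$, we have $2|\kappa|\le\nu$.

### B. Transformed Error

Fix $\xi_0>\xi_\infty>0$, $\ell>0$ and $\delta>0$, where $\delta$ is the common value of $\bar\delta$ and $\underline\delta$ in [1]. The performance function and the transformed error are

$$\xi=(\xi_0-\xi_\infty)e^{-\ell t}+\xi_\infty,\qquad a=\delta\xi,\qquad \mathcal E=\operatorname{artanh}\frac ra,\qquad \mu=\frac{\cosh^2\mathcal E}{2a}. \tag{10}$$

Thus $\mathcal E$ is finite exactly when $r<a$. Write $a_0=\delta\xi_0$ and $a_\infty=\delta\xi_\infty$. Then

$$\mu\ge\frac1{2a_0},\qquad \mathcal E\ge\frac r{a_0},\qquad \mu r=\tfrac14\sinh2\mathcal E\ge\tfrac12\mathcal E. \tag{11}$$

Since $\partial_r\mathcal E=2\mu$ and $\partial_r^2\mathcal E=8\mu^2\tanh\mathcal E$, Itô's formula gives

$$d\mathcal E=\Big[\mu\big(y^\top u+2\kappa-2r\dot\xi/\xi\big)+\mu^2|\mathcal Qy|^2\tanh\mathcal E\Big]dt+\mu y^\top\mathcal Qd\beta. \tag{12}$$

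**Remark 1.** In [1, Eq. (49)], the noise coefficient $\mu y^\top$ is differentiated with $y$ held fixed. This yields (12) without $\kappa$. However, $\kappa\ge\lambda\nu/8$ at $\tilde R=\mathbf I_3$, so zero error is not an equilibrium while noise is present.

## IV. Stability of the Stochastic Estimators on SO(3)

Write

$$F=\mathcal Ee^{\mathcal E},\qquad F'=(\mathcal E+1)e^{\mathcal E},\qquad F''=(\mathcal E+2)e^{\mathcal E},\qquad h=\mu F'.$$

For positive gains $\gamma_1,\gamma_2,k$, complete (2) by

$$\dot{\hat b}=\gamma_1hy,\qquad \dot{\hat\sigma}_i=\gamma_2F''\mu^2y_i^2, \tag{13}$$

$$W=2\frac{F''}{F'}\mu\operatorname{diag}(\hat\sigma)y+\frac{k\mu\mathcal E-\dot\xi/\xi}{\lambda q_0^2}\,y. \tag{14}$$

With $k=k_w$, this is the direct estimator of [1]. With $M=\mathbf I_3$, $\lambda=2$ and $k=4k_w$, it is the semi-direct estimator, because then $q_0^2=1-r$.

For $\tilde R(0)\notin\mathcal S$ and finite $\mathcal E(0)$, the conclusion claimed in [1] is

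$$\mathcal E,\ \tilde b,\ \tilde\sigma\ \text{are bounded},\qquad \mathcal E\to0,\qquad \tilde R\to\mathbf I_3. \tag{H}$$

The statements in [1] claim convergence in probability, and the proofs claim it almost surely.

The term $W$ is undefined on $\mathcal S$, so we add the following condition. Remark 2 shows that it cannot simply be dropped.

**Assumption 1.** Either $a_0\le\lambda/2$, or $k\lambda>a_0^2\max_i\sigma_i$.

### A. The Corrected Stability Theorem

**Theorem 1.** Consider (2), (13) and (14) with exact vector measurements, under Assumption 1. Let $\tilde R(0)\notin\mathcal S$, let $\mathcal E(0)$ be finite, and let $\hat b(0)$ and $\hat\sigma(0)$ be arbitrary.

(i) There is a unique strong solution for all $t\ge0$. Almost surely it avoids $\mathcal S$ and satisfies $r<\delta\xi$ at all times.

(ii) If $\int_0^\infty\nu\,dt<\infty$, then (H) has probability one.

(iii) If $\int_0^\infty\nu\,dt=\infty$, then (H) has probability zero.

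The potential $V$ below is that of [1], and the potential $r^2$ appears in [3]. The use of a logarithm to exclude a boundary is McKean's argument [13].

**Proof.** Define

$$P=F+\frac{|\tilde b|^2}{2\gamma_1},\qquad V=P+\frac{|\tilde\sigma|^2}{\gamma_2}.$$

The coefficients are smooth in the state where $q_0>0$ and $r<a$. Hence a unique solution exists up to a maximal time $\zeta$. If $\zeta<\infty$, then $V-\ln q_0$ is unbounded on $[0,\zeta)$.

By (12) and (13), the bias terms cancel in $dP$:

$$dP=\Big[h\big(2\kappa-y^\top W-2r\dot\xi/\xi\big)+\big(F'\tanh\mathcal E+\tfrac12F''\big)\mu^2|\mathcal Qy|^2\Big]dt+hy^\top\mathcal Qd\beta. \tag{15}$$

The term containing $|\mathcal Qy|^2$ is at most $2F''\mu^2\sum_i\sigma_iy_i^2$. Since $\dot\xi\le0$, (4) gives

$$hy^\top W\ge2F''\mu^2\sum_i\hat\sigma_iy_i^2+2hr(k\mu\mathcal E-\dot\xi/\xi).$$

The derivative of $|\tilde\sigma|^2/\gamma_2$ is $-2F''\mu^2\sum_i\tilde\sigma_iy_i^2$. The three sums cancel in $dV$, and (11) leaves

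$$dV\le h(\nu-k\mathcal E^2)dt+dN\le\big(C\nu-\tfrac k2h\mathcal E^2\big)dt+dN. \tag{16}$$

The second inequality holds because $h$ is bounded wherever $k\mathcal E^2\le2\nu$.

*(i)* Consider the event $\zeta<\infty$. On it, $V$ is bounded by (16) and Lemma 1(a). If $a_0\le\lambda/2$, then $|q|^2\le\tanh\mathcal E$, so $q_0$ is bounded away from zero.

Otherwise, by (6), the drift of $-\ln q_0$ is

$$\frac\nu8+\frac{q^\top u}{2q_0}+\frac{|\mathcal Qq|^2}{8q_0^2}\le\frac C{q_0}+\frac{\max_i\sigma_i-k\lambda|q|^4/a_0^2}{8q_0^2}.$$

Here we used $q^\top y=2q_0r$ and $\mu\mathcal Er\ge\lambda^2|q|^4/(8a_0^2)$, from (4) and (11). Since $|q|\to1$ as $q_0\to0$, Assumption 1 bounds this drift from above. Lemma 1(a) then bounds $-\ln q_0$.

In both cases $V-\ln q_0$ is bounded, so the event $\zeta<\infty$ is null.

*(ii)* By (16) and Lemma 1(a), $V$ is bounded and $\int_0^\infty\mathcal E^2dt<\infty$. Thus $\mathcal E,\tilde b,\tilde\sigma$ are bounded and $r^2$ is integrable. Since $\hat\sigma$ is bounded, (13) shows that $|y|^2$ is integrable. Also $y^\top W\ge-C|y|^2$, so (8) gives

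$$d(r^2)\le C(r^2+|y|^2+\nu)dt+dN.$$

By Lemma 1(a), $r^2$ converges. It is integrable, so the limit is zero. Hence $\mathcal E\to0$ by (10), and $\tilde R\to\mathbf I_3$ by (4).

*(iii)* Consider the event (H). On it, $|y|^2$ is again integrable. At large times $r=O(|y|^2)$ by (4), $W=O(|y|)$ by (14), and $\kappa\ge\lambda\nu/16$ by (9). The identity (15) therefore gives

$$dP\ge(c\nu-C|y|^2)dt+dN,\qquad d\langle N\rangle\le C|y|^2dt.$$

By Lemma 1(b), $N$ is bounded. Thus $P\to\infty$, which contradicts (H). ∎

### B. Noise That Is Not Square Integrable

The next result identifies the part of (H) that fails. Put

$$\tau_i(t)=\int_0^t\mathcal Q_i^2ds,\qquad \tau=1+\tau_1+\tau_2+\tau_3.$$

**Theorem 2.** In the setting of Theorem 1, suppose that $\int_0^\infty\nu\,dt=\infty$, that $\Omega$ is bounded, and that $a_\infty<\lambda/2$. Almost surely:

(i) $|\hat\sigma|\asymp\sqrt\tau$ at large times, and so $|\tilde\sigma|\to\infty$.

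(ii) If also $\liminf_{t\to\infty}\tau_i/\tau>0$ for $i=1,2,3$, then $\mathcal E$ and $\tilde b$ are bounded, $\mathcal E\to0$, and $\tilde R\to\mathbf I_3$.

By (i), $\tilde\sigma$ is not bounded even in probability. The extra condition in (ii) holds whenever each $\mathcal Q_i^2$ is bounded away from zero. The cross term in Step 2 is familiar from attitude control [14], and Step 5 uses a perturbed test function [15].

**Proof.** Since $|q|^2<2a/\lambda$ and $a_\infty<\lambda/2$, almost every path has $\inf_tq_0>0$. Lemma 3 then gives $r\asymp|q|^2\asymp|y|^2$. Note that $d\tau\le C\,dt$. Integrals run over $[0,t]$, and are taken with respect to time unless indicated otherwise.

*Step 1: upper bounds.* Let $V_*=1+\sup_{[0,t]}V$, and let $N_V$ be the martingale part of $V$. We have $F'=O(V_*)$, and (13) gives $\int F''\mu^2|y|^2=O(V_*^{1/2})$. Hence $\langle N_V\rangle=O(V_*^{3/2})$, and Lemma 1(b) gives $N_V=O(V_*^{9/10})$.

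Integrating (16) yields $V_*\le C\tau+CV_*^{9/10}$, so $V_*=O(\tau)$. Consequently

$$|\hat\sigma|+|\tilde b|+\int F''\mu^2|y|^2=O(\tau^{1/2}),\qquad \int h\mathcal E^2=O(\tau),\qquad N_V=O(\tau^{9/10}). \tag{17}$$

Since $(\mathcal E+1)^2\le F''$, (14) gives $|W|^2\le C\tau F''\mu^2|y|^2$. Thus $\int|W|^2=O(\tau^{3/2})$.

*Step 2: the bias error is $o(\sqrt\tau)$.* By (7), (13) and Young's inequality,

$$d(\tilde b^\top q)\ge\big(c|\tilde b|^2-C|W|^2-CF''\mu^2|y|^2\big)dt+dN,\qquad d\langle N\rangle\le C|\tilde b|^2dt.$$

Thus $J=\int|\tilde b|^2$ satisfies $J\le C\tau^{3/2}+CJ^{3/5}$, and so $J=O(\tau^{3/2})$. Using $F\le C(1+h\mathcal E^2)$ and Step 1, we obtain

$$\int|u|^2=O(\tau^{3/2}),\qquad \int P\,d\tau=O(\tau^{3/2}). \tag{18}$$

Each $\tilde\sigma_i$ is monotone, so $|\tilde\sigma(s)|^2\le|\tilde\sigma(0)|^2+|\tilde\sigma(t)|^2$ for $s\le t$. Integrating (16) over $[s,t]$ therefore gives

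$$P(t)\le P(s)+C\big(\tau(t)-\tau(s)\big)+C\tau(t)^{9/10}.$$

Average this with respect to $d\tau(s)$ over those $s\le t$ with $\tau(t)-\tau(s)\le\tau(t)^{3/4}$. By (18), $P=O(\tau^{9/10})$. In particular, $\tilde b=o(\sqrt\tau)$.

*Step 3: lower bounds on the gains.* Apply $\Upsilon$ to (5). The commutator contributes $y\times\Omega$, so the drift $D$ of $y$ is $O(|y|+|u|+\nu)$. By (17) and (18), $\int|D|^2=O(\tau^{3/2})$.

The coefficient of $d\beta_i$ in $dy_i$ is $\mathcal Q_im_i$, and $m_i^2\ge c-C|q|^2$ by (9). Hence

$$c\tau_i-C\tau^{1/2}\le\langle y_i\rangle=y_i^2(t)-y_i^2(0)-2\int y_iD_i-N,$$

where $\langle N\rangle\le C\int y_i^2=O(\tau^{1/2})$. Cauchy–Schwarz and Lemma 1(b) give

$$\tau_i\le C\tau^{1/2}+C\tau^{3/4}\Big(\int y_i^2\Big)^{1/2}.$$

By (13), $\hat\sigma_i\ge\hat\sigma_i(0)+c\int y_i^2$. So, for each fixed $\theta>0$, we have $\hat\sigma_i\ge c\sqrt\tau$ at all large times for which $\tau_i\ge\theta\tau$. At every large time, some index has $\tau_i\ge\tau/4$. Together with (17), this proves (i).

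From now on assume the condition in (ii), and consider only large times. Then $\hat\sigma_i\asymp\sqrt\tau$ for all three indices.

*Step 4: attitude convergence.* We now have $y^\top W\ge c\sqrt\tau\,r$, so (8) gives

$$dr\le\big(C+C|q||\tilde b|-c\sqrt\tau\,r\big)dt+dN,\qquad d\langle N\rangle\le C\,d\tau. \tag{19}$$

Fix $\varepsilon>0$. By Step 2, $dr\le-c\,d(\tau^{3/2})+dN$ at all large times for which $r>\varepsilon$. Lemma 2 with $p=3/2$ gives $\limsup r\le\varepsilon$. Hence $r\to0$, $\mathcal E\to0$ and $\tilde R\to\mathbf I_3$. Being continuous and convergent, $\mathcal E$ is bounded.

*Step 5: boundedness of the bias error.* Define

$$K=\mathbf I_3+\operatorname{diag}(\hat\sigma-\hat\sigma(0)),\qquad z=\tilde b-\tfrac{\gamma_1}2K^{-1}q,\qquad Z=(1+|z|^2)^{1/2}.$$

Then $K_{ii}\asymp\sqrt\tau$, $\dot K=O(r)$ and $z-\tilde b\to0$. Since $2F''/(F')^2=4+O(r)$, (13) and (14) give

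$$W=\tfrac4{\gamma_1}K\dot{\hat b}+O(|q|+\sqrt\tau\,|q|^3)=O(\sqrt\tau\,|q|).$$

By (7), the drift of $q$ is therefore

$$\tfrac12\tilde b-\tfrac2{\gamma_1}K\dot{\hat b}+O(|q|Z+\sqrt\tau\,r).$$

The terms in $\dot{\hat b}$ cancel in $dz$, whose drift is

$$-\tfrac{\gamma_1}4K^{-1}z+o(\tau^{-1/2})Z+O(r).$$

Moreover $d\langle z_i\rangle\le C\tau^{-1}d\tau$. The gradient and Hessian of $Z$ with respect to $z$ are bounded. Itô's formula and (19) thus give

$$dZ\le\big[\tau^{-1/2}(C-cZ)+Cr\big]dt+dN,$$

$$d(\tau^{-1/2}r)\le\big[\tau^{-1/2}(C+o(1)Z)-cr\big]dt+dN.$$

For each positive integer $L$, put $X_L=Z+L\tau^{-1/2}r$. On a given path, choose $L$ so large that the terms in $r$ have a nonpositive sum. Then, at large times,

$$dX_L\le\tau^{-1/2}(C-cX_L)dt+dN,\qquad d\langle N\rangle\le C\tau^{-1}d\tau.$$

Above a sufficiently high level the drift is at most $-\tau^{-1/2}$, and $\tau^{-1/2}dt\ge c\,d(\tau^{1/2})$. Lemma 2 holds for all the countably many $X_L$ outside a single null set. With $p=1/2$ it shows that the chosen $X_L$ is bounded, and hence so is $\tilde b$. ∎

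### C. Remarks on the Stability Analysis

**Remark 2.** Without Assumption 1, the estimator can reach $\mathcal S$, even for square-integrable noise. Take the semi-direct estimator with $a_0>1$, and choose $T>0$ with $a(T)>1$. Let $\mathcal Q=s\mathbf I_3$ on $[0,T]$ and $\mathcal Q=0$ afterwards.

Since $r\le1$, the quantities $\mathcal E,\hat b,\hat\sigma$ have deterministic bounds before time $\min(\zeta,T)$, independent of $s$. Hence $|q^\top u|\le C/q_0$. By (6), the drift of $\sqrt{q_0}$ is at most $(C-s^2/32)q_0^{-3/2}$, with $C$ deterministic and independent of $s$. For $s^2>32C$, localization and optional stopping give

$$\mathbb E[\min(\zeta,T)]\le(s^2/32-C)^{-1}.$$

So the solution reaches $\mathcal S$ before time $T$ with probability tending to one as $s\to\infty$.

Assumption 1 is used only to exclude this behavior. Without it, (iii) of Theorem 1 remains true, and (ii) holds almost surely on the event $\zeta=\infty$.

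**Remark 3.** When $\int_0^\infty\nu\,dt=\infty$, attitude convergence is proved here only under the hypotheses of Theorem 2(ii). We do not settle it for unbounded $\Omega$, for $a_\infty\ge\lambda/2$, or when $\liminf\tau_i/\tau=0$ for some axis. The full conclusion (H) fails in these cases too, by Theorem 1(iii).

## V. The Simulation Example Revisited

The example in [1] has bounded $\Omega$, with $k_w=3$, $\delta=\xi_0=1.2$ and $\xi_\infty=0.04$. Model its gyroscope noise by $\mathcal Q=0.3\,\mathbf I_3$, and take its vector measurements to be exact and normalized. Then

$$a_0^2\max_i\sigma_i<0.19,\qquad a_\infty=0.048.$$

The semi-direct estimator has $\lambda=2$ and $k\lambda=24$. The direct estimator has $\lambda=3-1.4(1+1/\sqrt3)\approx0.79$ and $k\lambda>2.3$.

Both estimators therefore satisfy all the hypotheses of Theorem 2. Almost surely the attitude error vanishes and the bias error stays bounded, while $|\hat\sigma|\asymp\sqrt t$. The design parameters of [1] thus give an explicit counterexample to (H).

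## VI. Conclusion

The stability theorems of [1] are false for general bounded noise intensity. With exact vector measurements and Assumption 1, one energy identity shows, for both estimators, that their conclusion holds exactly when the intensity is square integrable. For other intensities the attitude still converges if the accumulated noise is comparable on the three axes, the angular velocity is bounded, and $\delta\xi_\infty<\lambda/2$. It does so because the covariance estimate acts as a feedback gain that grows without bound.

## Appendix A: Proof of Lemma 1

By the Dambis–Dubins–Schwarz theorem [10, Ch. V, §1], a continuous local martingale starting at zero can be written as $N=B_{\langle N\rangle}$ for a Brownian motion $B$, possibly on an enlarged probability space. The law of the iterated logarithm gives $B_s=O(1+s^{3/5})$, which proves (b).

For (a), write

$$X+\int f^-dt=X(0)+\int f^+dt+N.$$

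The left side is nonnegative, so $N$ is bounded below. Since $B$ is unbounded below, $\langle N\rangle$ is bounded, and therefore $N$ converges. The left side then converges. Its second term is nondecreasing and bounded, so both of its terms converge. ∎

## Appendix B: Proof of Lemma 2

For large integers $n$, let $t_n$ be the first time at which $\tau^p=n$. Fix $0<\eta<1/(2p)$ and $\varepsilon>0$. By time change and the Gaussian tail bound for the Brownian maximum, the event

$$\sup_{[t_n,t_{n+1}]}|N-N(t_n)|>\varepsilon\quad\text{and}\quad\langle N\rangle(t_{n+1})-\langle N\rangle(t_n)\le n^{-\eta}$$

has probability at most $2\exp(-\varepsilon^2n^\eta/2)$. These probabilities are summable. Under the hypothesis on $\langle N\rangle$, the second condition holds for all large $n$. The Borel–Cantelli lemma, applied to each rational $\varepsilon$, shows that the oscillation of $N$ on $[t_n,t_{n+1}]$ tends to zero.

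Consequently, for every $\varepsilon\in(0,c)$ and all sufficiently large $s\le t$,

$$N(t)-N(s)\le\varepsilon\big(1+\tau^p(t)-\tau^p(s)\big).$$

If $X>x$ throughout $(s,t)$, it follows that

$$X(t)\le X(s)+\varepsilon-(c-\varepsilon)\big(\tau^p(t)-\tau^p(s)\big).$$

Thus $X$ cannot remain above $x$ forever. After a sufficiently late time at which $X\le x$, it never exceeds $x+\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎
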